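# Correlated Equilibria, Isoperimetry, and Iterated Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Riley, Bowling, and Blum showed that Iterated Gradient Ascent (IGA) is a marginal best response, and that a marginal best response need not be a correlated equilibrium. We ask how far from a correlated equilibrium IGA itself can be driven. With $n\ge3$ actions and rewards in $[0,1]$, we prove that its worst long-run average internal regret is exactly $1/(3+q+\sqrt{6q})$, where $q=n/(n-2)$. Its worst average swap regret is $1-1/\sqrt2$ for three actions and $1-\Theta(n^{-1/4})$ in general. These worst cases are unchanged if the opponent must also use IGA. Finally, we show that the best separable change of geometry gives swap regret $1-\Theta(\log\log n/\log n)$.

## 1 Introduction

Gradient ascent is among the simplest ways to learn in a repeated game. Singh, Kearns, and Mansour (2000) analyzed it in games with two actions. Zinkevich, Riley, Bowling, and Blum (n.d.) extended it to $n$ actions and proved that it is a *marginal best response*: no fixed action does better in the long run. They also gave a game in which this guarantee is weaker than correlated equilibrium.

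Their example compares two guarantees, but it does not say where the algorithm lies between them. In this paper we determine how much an IGA player can regret not having relabeled its own actions. The table gives the worst long-run averages. The first two rows are elementary and are included for comparison.

| | Internal regret | Swap regret |
|---|---|---|
| Any marginal best response | at most $1/2$ | at most $1-1/n$ |
| Multiplicative weights | $1/2$ | at least $1-1/(n-1)$ |
| IGA, $n=3$ | $(2-\sqrt2)/6\approx0.098$ | $1-1/\sqrt2\approx0.293$ |
| IGA, $n\to\infty$ | increases to $1/(4+\sqrt6)\approx0.155$ | $1-\Theta(n^{-1/4})$ |

The rest of this section fixes the definitions.

### 1.1 Iterated Gradient Ascent

Fix a player with $n\ge3$ actions, and let $\Delta$ be its simplex of mixed strategies. At time $t$ the other players determine a measurable reward vector $g(t)\in[0,1]^n$. Every such vector is available to a single opponent who has one action for each vertex of the cube. IGA plays the absolutely continuous path $x(t)\in\Delta$ satisfying, almost everywhere,

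$$\dot x=g-\theta\mathbf 1+r,\qquad r\ge0,\qquad r_i=0\text{ whenever }x_i>0. \tag{1}$$

The scalar $\theta(t)$ and the vector $r(t)$ keep the path in $\Delta$. Existence is standard (Brézis, 1973).

For every $y\in\Delta$ we have $(x-y)\cdot(r-\theta\mathbf 1)\le0$. Hence two solutions with the same rewards never move apart in the Euclidean norm $|\cdot|$, so solutions are unique. Differentiating $|x-y|^2/2$ also gives the bound of Zinkevich et al.:

$$\int_{t_1}^{t_2}(y-x)\cdot g\,dt\le\tfrac12|x(t_1)-y|^2. \tag{2}$$

### 1.2 Swaps and Correlated Equilibria

A *swap* is any map $\pi$ from actions to actions. Put

$$\omega_\pi(x,g)=\sum_i x_i\,(g_{\pi(i)}-g_i).$$

The time average of $\omega_\pi(x,g)$ is what the player would gain, under the average joint distribution, by playing $\pi(i)$ whenever it had played $i$. A joint distribution is a correlated equilibrium (Aumann, 1974) when no player gains from any swap.

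**Definition 1** *The worst-case regret of an algorithm for $\pi$ is*

$$\sup_{g(\cdot)}\ \limsup_{T\to\infty}\frac1T\int_0^T\omega_\pi(x,g)\,dt.$$

*Its internal regret is the largest such value over swaps that change one action. Its swap regret is the largest over all swaps. For IGA we call these $I_n$ and $S_n$.*

For example, Game 2 of Zinkevich et al. has the following rewards for the row player, and the following joint distribution.

| Rewards | L | R | Probabilities | L | R |
|---|---|---|---|---|---|
| T | 10 | −10 | T | 1/4 | 0 |
| M | −10 | 10 | M | 0 | 1/2 |
| B | −1 | −1 | B | 1/4 | 0 |

This distribution is a marginal best response. Rescale the rewards to $[0,1]$, which changes only the speed of IGA. Replacing B by T then gains $11/80$, which exceeds $I_3$. Thus no column player can lead IGA to this distribution.

## 2 Related Work

Foster and Vohra (1997), Hart and Mas-Colell (2000), and Blum and Mansour (2007) give algorithms whose average internal or swap regret vanishes. Our concern is with algorithms that were not designed for that purpose.

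### 2.1 Gradient Ascent and Deviations

Zinkevich (2003) proved the discrete version of (2). Ahunbay (2024), Ahunbay and Bichler (2025), and Cai et al. (2026) found larger classes of deviations against which gradient ascent has no regret.

The closest work is that of Soleymani, Farina, and Jaillet (2026). They view a deviation as a one-form, show that exact forms give no regret, and turn nonzero circulation into a cyclic opponent who forces linear regret. Section 4 uses this connection between regret and circulation. These papers address whether regret is linear. To our knowledge, the worst-case rates and their dependence on $n$ had not been determined.

### 2.2 Cheeger Sets

Maximizing area divided by perimeter inside a given region is the problem of Cheeger (1970). For convex plane regions it was solved by Kawohl and Lachand-Robert (2006), and for general norms by Kawohl and Novaga (2008). The extremal set in Section 5 is their construction. We include a short proof for the case we need.

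## 3 Relating Marginal Best Response to Correlated Equilibria

Consider any marginal best response. Let $p_i$ and $U_{ij}$ be the averages of $x_i$ and $x_ig_j$, and let $u=\sum_iU_{ii}$. Then $0\le U_{ij}\le p_i$ and $\sum_iU_{ij}\le u$. It follows that

$$U_{ij}-U_{ii}\le\min(p_i,1-p_i)\le\tfrac12 .$$

Also $\sum_iU_{i\pi(i)}\le\min(1,nu)$, so no swap gains more than $1-1/n$.

Multiplicative weights (Freund & Schapire, 1999), which plays $x_i\propto\exp\int g_i$, is about as bad as these bounds allow. The example is of a familiar kind (Stoltz & Lugosi, 2005). Repeat a cycle of $n-1$ phases of length $D$. Phase 1 pays 1 to actions 1 and 2. Phase $i\ge2$ pays 1 to action $i+1$. All other rewards are zero.

Throughout phase $i$, action $i$ is tied for the largest total reward. Break the tie by paying it alone for time $\sqrt D$ before the phase, and paying all the others for time $\sqrt D$ afterward. As $D\to\infty$, the algorithm plays $i$ in phase $i$. Replacing $i$ by $i+1$ for $2\le i<n$ then gains $(n-2)/(n-1)$. Using only three actions gives internal regret $1/2$.

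## 4 Closed Curves, Continuous Time, and Discrete Time

Let $\|v\|=\max_iv_i-\min_iv_i$. This is a norm on vectors whose coordinates sum to zero. For a Lipschitz path $\gamma$ in $\Delta$, define

$$L(\gamma)=\int\|\dot\gamma\|\,dt,\qquad A_\pi(\gamma)=\int\omega_\pi(\gamma,\dot\gamma)\,dt.$$

On a closed curve $\oint x_i\,dx_i=0$, so $A_\pi=\sum_i\oint x_i\,dx_{\pi(i)}$. Let $\rho(\pi)$ be the supremum of $A_\pi/L$ over nonconstant closed curves. Since curves can be reversed and $|A_\pi|\le L$, we have $0\le\rho(\pi)\le1$.

**Theorem 1** *From every initial strategy, the worst-case regret of IGA for $\pi$ is $\rho(\pi)$. The same holds for the discrete algorithm $x^{t+1}=\mathrm{Proj}_\Delta(x^t+\eta_tg^t)$ whenever $\eta_t$ is nonincreasing, $\eta_t\to0$, and $t\eta_t\to\infty$.*

**Proof:** Write $\rho=\rho(\pi)$. Any path can be closed by a segment of length at most 2, so every path satisfies

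$$A_\pi\le\rho L+4. \tag{3}$$

Consider a solution of (1). For almost every $t$, a coordinate at zero has velocity zero. The other coordinates have velocities $g_i-\theta$, which sum to zero. Therefore $\|\dot x\|\le1$. Moreover,

$$\omega_\pi(x,g)=\omega_\pi(x,\dot x)-\sum_ix_ir_{\pi(i)}\le\omega_\pi(x,\dot x).$$

By (3), the total regret on any interval of length $T$ is at most $\rho T+4$.

Conversely, any path $\gamma$ with $\|\dot\gamma\|\le1$ solves (1) for the rewards $g=\dot\gamma-(\min_i\dot\gamma_i)\mathbf 1\in[0,1]^n$. So the opponent can lead IGA to any closed curve, and then around it forever at unit speed.

In discrete time, let $v=x^{t+1}-x^t$ and drop the index $t$. The projection has the form $v_i=\max(\eta g_i-\theta,-x_i)$. Since $\sum_i v_i=0$, we have $0\le\theta\le\eta$ and $v_i\in[-\theta,\eta-\theta]$. Thus $\|v\|\le\eta$.

The correction $r_i=v_i-\eta g_i+\theta$ lies in $[0,\eta]$, and is positive only if $x_i=-v_i\le\eta$. Hence $\eta\,\omega_\pi(x,g)\le\omega_\pi(x,v)+n\eta^2$. Also, if $A_t$ is the value of $A_\pi$ on any path of length at most $\eta$ from $x^t$ to $x^{t+1}$, then $|\omega_\pi(x,v)-A_t|\le n\eta^2$.

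Use straight segments. By (3), every sum of consecutive terms $A_t-\rho\eta_t$ is at most 4. Summation by parts against the nondecreasing weights $1/\eta_t$ gives

$$\sum_{t\le T}\omega_\pi(x^t,g^t)\le\rho T+\frac4{\eta_T}+2n\sum_{t\le T}\eta_t=\rho T+o(T).$$

For the converse, the opponent advances the iterate by arc length $\eta_t$ along a closed curve $\gamma$, using $\eta_tg^t=v-(\min_i v_i)\mathbf 1$. Sums of consecutive terms $A_t-\eta_tA_\pi(\gamma)/L(\gamma)$ are bounded in absolute value. The same summation shows that the average regret tends to $A_\pi(\gamma)/L(\gamma)$. ∎

**Lemma 1** *The supremum defining $\rho(\pi)$ may be restricted to simple closed polygons in the relative interior of $\Delta$.*

**Proof:** Inscribed polygons approximate both $A_\pi$ and $L$. Move the vertices slightly into general position in the interior. There are now finitely many self-crossings, at which the polygon splits into simple loops. Both $A_\pi$ and $L$ are additive, so one loop has at least the ratio of the whole. ∎

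## 5 Internal Regret of IGA

**Theorem 2** *Let $q=n/(n-2)$. Then*

$$I_n=\frac1{3+q+\sqrt{6q}},\qquad\text{and}\qquad S_3=3I_3=1-\frac1{\sqrt2}.$$

By symmetry, suppose the swap replaces action 1 by action 2. Then $A_\pi=\oint x_1\,dx_2$ is the signed area enclosed by $(x_1,x_2)$ in the triangle

$$\Omega=\{z\in\mathbb R^2:z\ge0,\ z_1+z_2\le1\}.$$

Replacing the other $n-2$ coordinates by their mean preserves this area and does not increase length. With $\nu=1/(n-2)$, a velocity $(a,b)$ in the triangle then has norm

$$\max\{|a-b|,\ |a+\nu(a+b)|,\ |b+\nu(a+b)|\}=\max_{w\in W}(w_1b-w_2a).$$

Here $W$ is the hexagon with vertices $\pm(1,1)$, $\pm(\nu,-1-\nu)$, and $\pm(1+\nu,-\nu)$. Its area is $|W|=3(1+2\nu)=3q$.

For a convex polygon $K$, the perimeter $L(K)$ in this norm is a sum over edges. Each term is the Euclidean length of the edge times the support function of $W$ at its outer unit normal. In other words, $L(K)$ is twice the mixed area of $K$ and $W$. Thus $L$ is monotone under inclusion and additive under Minkowski sums, and

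$$L(W)=2|W|,\qquad |K+sW|=|K|+sL(K)+s^2|W|.$$

Write $K_s=\{z:z+sW\subseteq K\}$. The set $\Omega_s$ is given by $z_1,z_2\ge s(1+\nu)$ and $z_1+z_2\le1-2s$. It is a right triangle with legs $1-s(3+q)$. Therefore $c=1/(3+q+\sqrt{6q})$ satisfies

$$|\Omega_c|=c^2|W|. \tag{4}$$

**Lemma 2** *Every convex polygon $K\subseteq\Omega$ has $|K|\le cL(K)$. Equality holds for $K=\Omega_c+cW$.*

**Proof:** As $s$ grows, each edge of $K_s$ moves inward at a speed given by the support function of $W$. So, while $K_s$ has interior, its area decreases at rate $L(K_s)$. Since $K_s+sW\subseteq K$, we have $L(K_s)\le L(K)-2s|W|$.

If the area vanishes by $s=c$, then $|K|\le cL(K)$. Otherwise, integrating gives

$$|K|\le|K_c|+cL(K)-c^2|W|\le cL(K),$$

by $K_c\subseteq\Omega_c$ and (4). Finally, (4) gives

$$|\Omega_c+cW|=cL(\Omega_c)+2c^2|W|=cL(\Omega_c+cW).\qquad∎$$

**Proof of Theorem 2:** The argument of Lemma 1 reduces the problem to simple polygons in $\Omega$. Taking the convex hull of such a polygon does not decrease its area or increase its length. Theorem 1 and Lemma 2 now give $I_n=c$.

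For $n=3$, the identity $x_1+x_2+x_3=1$ gives

$$\oint x_1\,dx_2=\oint x_2\,dx_3=\oint x_3\,dx_1.$$

Each of the three terms of $A_\pi$ is this area, its negative, or zero. Hence $S_3\le3I_3$, with equality for the swap $1\to2\to3\to1$. ∎

## 6 Swap Regret of IGA

Internal regret stays below $0.156$ for every $n$. Swap regret behaves differently. IGA can earn almost nothing while a relabeling of its actions would earn almost everything.

**Theorem 3** *For every $n\ge3$,*

$$1-5\,n^{-1/4}\ \le\ S_n\ \le\ 1-\tfrac1{160}\,n^{-1/4}.$$

### 6.1 A Cycle with Large Regret

The lower bound is trivial for $n<16$. Otherwise, put $k=\lfloor n^{1/4}\rfloor\ge2$, $m=k^3-1$, and $\tau=2/k^2$. Choose $k$ actions called *targets*, and $k$ disjoint *classes* of $m$ further actions each. Any remaining actions have probability zero. The swap sends class $j$ to target $j$ and fixes everything else.

The cycle has $k$ phases, indexed modulo $k$. At the start of phase $j$, target $j+i$ has probability $i\tau/k$ for $0\le i<k$. The targets have total probability $\mu=(k-1)\tau/2\le1/k$, and class $j$ shares the rest equally. The phase has two parts.

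1. For time $\tau$, target $j$ rises at speed $1-1/k$ and the other targets fall at speed $1/k$.
2. The members of class $j$ fall to zero at speed $1/2$, while those of class $j+1$ rise at speed $1/2$. This takes time at most $2/m$.

The resulting curve is closed and has unit speed. Each phase contributes $(1-\mu)(1-1/k)\tau$ to $A_\pi$. Therefore

$$S_n\ge\frac{(1-1/k)^2}{1+2/(m\tau)}\ge1-\frac2k-\frac{k^2}{k^3-1}\ge1-\frac{22}{7k}.$$

Since $n^{1/4}\le3k/2$, the lower bound follows.

### 6.2 No Cycle Does Much Better

The idea is that probability which stays in place forces some target to rise. The targets that have risen then stay in place for longer, and force their own targets to rise. We will see that two rounds of this would need more probability than there is.

Given a swap, a path, and rewards in $[0,1]^n$, define

$$\lambda(t)=\sum_ix_i(t)\,(1-g_{\pi(i)}(t))\ge0 .$$

Say that an interval $J$ *holds mass* $p$ if $\sum_i\min_Jx_i\ge p$.

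**Lemma 3** *If $J$ holds mass $p>0$, then some action $j$ has $\int_Jg_j\ge|J|-\frac1p\int_J\lambda$.*

**Proof:** We have $\sum_i(\min_Jx_i)\int_J(1-g_{\pi(i)})\le\int_J\lambda$. Choose the smallest of the integrals on the left. ∎

Now fix a closed curve $x(t)$ of unit speed, extended periodically. Put $\theta=-\min_i\dot x_i\ge0$ and $g=\dot x+\theta\mathbf 1\in[0,1]^n$. Expectations and probabilities below refer to a uniformly random time $t$ in one period.

Let $\varepsilon=\mathbb E(\theta+\lambda)$. Then

$$\frac{A_\pi}{L}=\mathbb E\sum_ix_i\dot x_{\pi(i)}=1-\varepsilon,\qquad\mathbb E g_j=\mathbb E\theta\le\varepsilon\quad\text{for all }j.$$

Call an interval $J$ *rising* if $\int_Jg_j\ge|J|/4$ for some $j$. Let $f(s)$ be the probability that $[t,t+s]$ is not rising.

**Lemma 4** *For all $s>0$, $f(s)\le6\varepsilon+3\varepsilon\sqrt{ns}$.*

**Proof:** Put $\alpha=\sqrt{s/n}$ and $J=[t,t+s]$. Since

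$$\min(x_i,\alpha)\le x_i(1-g_{\pi(i)})+\alpha g_{\pi(i)},$$

we have $\mathbb E\sum_i\min(x_i,\alpha)\le\varepsilon+\alpha n\varepsilon$. By Markov's inequality, the three conditions

$$\sum_i\min(x_i(t),\alpha)\le\tfrac12,\qquad\int_J\theta\le\alpha,\qquad\int_J\lambda\le\frac s4$$

fail with probabilities at most $2\varepsilon+2\alpha n\varepsilon$, $\varepsilon s/\alpha$, and $4\varepsilon$. These sum to the stated bound.

Suppose all three hold. No coordinate falls by more than $\alpha$ during $J$, so $J$ holds mass $1/2$. By Lemma 3, it is rising. ∎

**Lemma 5** *Let $b$ be a positive integer. Except with probability $2f(s)+16b\varepsilon$, the interval $[t+bs,t+2bs]$ holds mass $bs/16$. Moreover,*

$$f(2bs)\le2f(s)+16b\varepsilon+\frac{32\varepsilon}{bs}.$$

**Proof:** Divide $[t,t+bs]$ into $b$ blocks of length $s$. Except with probability $2f(s)$, at least half of them are rising. Except with probability $16b\varepsilon$, we have $\int_t^{t+2bs}\theta\le s/8$. Suppose both events occur.

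For each rising block, choose an action that witnesses it. Since $\dot x_j=g_j-\theta$, an action chosen $a\ge1$ times satisfies

$$x_j\ge as/4-s/8\ge as/8$$

throughout $[t+bs,t+2bs]$. Summing over actions proves the first claim.

Except with further probability $32\varepsilon/(bs)$, the integral of $\lambda$ over that interval is at most $(bs)^2/32$. Lemma 3 then gives an action with $\int g_j\ge bs/2$ there, so $[t,t+2bs]$ is rising. ∎

**Proof of Theorem 3:** Only the upper bound remains. Put $b=\lceil n^{1/4}\rceil$. Lemmas 4 and 5 give

$$f(16/b^2)\le6\varepsilon+12\varepsilon\sqrt n/b,\qquad f(32/b)\le2f(16/b^2)+18b\varepsilon.$$

Apply the first claim of Lemma 5 with $s=32/b$. No interval holds mass 2, so

$$1\le2f(32/b)+16b\varepsilon\le\varepsilon\,(24+48\sqrt n/b+52b)\le\varepsilon\,(100n^{1/4}+76).$$

For $n\ge3$, the right side is at most $160\,\varepsilon\,n^{1/4}$. This holds for every closed curve and every swap, so Theorem 1 completes the proof. ∎

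## 7 Regret in Self-Play

The opponents above follow a carefully timed script. One might hope that a second IGA player would be less harmful.

**Theorem 4** *For every $n\ge3$, swap $\pi$, and $\epsilon>0$, there is a finite two-player game with $n$ rows and rewards in $[0,1]$ with the following property. If both players use continuous IGA, then from a nonempty open set of initial strategies the row player has*

$$\liminf_{T\to\infty}\frac1T\int_0^T\omega_\pi(x,g)\,dt\ge\rho(\pi)-\epsilon.$$

We pay the column player for guessing the row player's strategy, a device familiar from imitation games (McLennan & Tourky, 2005). Repeating its actions makes it learn quickly. For a related simulation result for the replicator dynamics, see Andrade, Frongillo, and Piliouras (2021).

**Proof:** Take a nearly optimal polygon from Lemma 1, traverse it slightly below unit speed, and round its corners. We obtain a smooth embedded periodic curve $\gamma$ in the interior, with $0<\|\dot\gamma\|<1$, on which $\omega_\pi(\gamma,\dot\gamma)$ has mean at least $\rho(\pi)-\epsilon/2$.

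In a thin closed tube around $\gamma$, let $\gamma(\sigma(x))$ be the point nearest to $x$, and let $d(x)$ be the distance to it. Define

$$F(x)=\dot\gamma(\sigma(x))+\gamma(\sigma(x))-x,\qquad G=F-(\min_iF_i)\mathbf 1.$$

If the tube is thin enough, it lies in the interior, $\sigma$ is smooth, and $G$ is Lipschitz with values in $[0,1]^n$. Extend $G$ to a Lipschitz map $\Delta\to[0,1]^n$. Implied constants below depend only on $n$, $\gamma$, and $G$.

Choose a finite $\delta$-net of $\Delta$. For each of its points $p$, create $M=\lceil\delta^{-3}\rceil$ identical columns. In row $i$, such a column pays $G_i(p)$ to the row player and $1-|e_i-p|^2/2$ to the column player. Against $x$, the column player's reward is

$$\tfrac12(1+|x|^2)-\tfrac12|x-p|^2.$$

Let the column strategy $y$ start within $M^{-1/2}$ of uniform. Compare it with the IGA path $\bar y$ that starts at uniform and receives the same rewards. By uniqueness, $\bar y$ treats identical columns equally, so $|\bar y|\le M^{-1/2}$. The two paths never move apart, so $|y|\le2M^{-1/2}$ at all times.

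On an interval $J$ of length $\delta$, some net point stays within $O(\delta)$ of $x$. Apply (2) to the column player, comparing with the uniform mixture of that point's $M$ columns. Writing $p_j$ for the point of column $j$, we obtain

$$\int_J\sum_jy_j|x-p_j|^2\,dt\le O(\delta^3)+9/M=O(\delta^3).$$

The row player's reward vector is $g=\sum_jy_jG(p_j)$. By the Cauchy–Schwarz inequality, the error $E=|g-G(x)|$ has integral $O(\delta^2)$ on $J$. Hence it has integral $O(\delta)$ on every unit interval.

Start the row player within $\delta$ of $\gamma$. Inside the tube, $|\dot x-F(x)|\le E$. Since $x-\gamma(\sigma)$ is orthogonal to $\dot\gamma(\sigma)$, we get $\dot d\le-d+E$. Thus $d=O(\delta)$, and for small $\delta$ the path never leaves the tube. It follows that $\dot\sigma=1+O(d+E)$ and

$$\omega_\pi(x,g)=\omega_\pi(\gamma(\sigma),\dot\gamma(\sigma))\,\dot\sigma+O(d+E).$$

Integrating, the lower limit of the average regret is at least $\rho(\pi)-\epsilon/2-O(\delta)$. Choose $\delta$ small. ∎

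## 8 Generalizing the Geometry

Let $h$ be continuous and strictly increasing on $(0,1]$, extended to 0 if its limit there is finite. The *$h$-rule* replaces $\dot x$ in (1) by $\dot z$, where $z_i=h(x_i)$, and starts from a completely mixed strategy. This is mirror ascent with a separable regularizer. IGA is the case $h(x)=x$, and multiplicative weights is the case $h=\ln$.

**Theorem 5** *The infimum over $h$ of the swap regret of the $h$-rule with $n$ actions is $1-\Theta(\log\log n/\log n)$.*

**Proof:** We first treat an arbitrary $h$. In the interior, the rewards determine $z$ up to a multiple of $\mathbf 1$, and $\sum_i x_i=1$ fixes that multiple. So the opponent can force any interior path with $\|\dot z\|\le1$. The regret along it is $\int\omega_\pi(x,\dot z)$.

Let $k\ge3$ satisfy $k^{3k+2}\le n$. Put $a_\ell=k^{-3\ell}$ and $D=h(a_1)-h(a_{k+1})$. Some $\ell\in\{1,\dots,k\}$ has $h(a_\ell)-h(a_{\ell+1})\le D/k$. Use the swap of Section 6.1, with $k$ targets and $k$ classes of size $k^{3\ell}$.

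Targets have probabilities in $[a_{k+1},a_1]$. Members of idle classes have probability $a_{\ell+1}$. Unused actions have fixed positive probabilities totaling at most $k^{-2}$. The active class shares equally what remains, which is at least $1-3k^{-2}$. Its members therefore stay in $[a_{\ell+1},a_\ell]$.

In phase $j$, class $j$ is active. First raise the $z$-coordinate of target $j$ by $D$. Next lower those of the other targets by $D/(k-1)$. Finally, transfer the surplus of class $j$ to class $j+1$. With the targets initially staggered as in Section 6.1, the $k$ phases form a closed curve.

Every coordinate is monotone in each of the three stages. Hence a phase takes time at most

$$D+\frac D{k-1}+\frac{4D}k\le D\left(1+\frac6k\right).$$

The terms $\oint x_i\,dz_i$ vanish. In the remaining terms, the first stage gains at least $(1-3k^{-2})D$, the second loses at most $k^{-2}D$, and the third contributes nothing. The average regret is thus at least $1-8/k$. We may take $k=\Theta(\log n/\log\log n)$.

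For the matching bound, let $\kappa=\ln(2n)\ge2$ and $h(x)=x^{1/\kappa}$. The logarithmic exponent is borrowed from the $p$-norm algorithms (Gentile, 2003). The constraint $\sum_i z_i^\kappa=1$ makes $\theta$ the average of $g$ with weights $z_i^{\kappa-1}$. Thus $\theta\in[0,1]$, and the rule is a Lipschitz equation for $z$ reflected at the boundary of the orthant.

Replace $g$ by $g+r=\dot z+\theta\mathbf 1$. This vector lies in $[0,1]^n$ almost everywhere, since $\dot z_i=0$ almost everywhere on $\{z_i=0\}$. The replacement does not decrease regret. Now

$$\omega_\pi(x,g)=1-\lambda-\theta-\frac{d}{dt}\sum_i\frac{z_i^{\kappa+1}}{\kappa+1},$$

and the last term has bounded integral.

Let $J$ be any interval of length 3, and put $\beta=\int_J(\lambda+\theta)$. Suppose that $\beta\le\ln\kappa/(12\kappa)$. At the start of $J$, the actions with $x_i\ge1/(2n)$ have total probability at least $1/2$, and each has $z_i\ge1/e$. No $z_i$ falls by more than $\beta$ during $J$. So $J$ holds mass

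$$p=\tfrac12(1-e\beta)^\kappa\ge\tfrac12e^{-6\beta\kappa}\ge\tfrac12\kappa^{-1/2}>\beta.$$

Lemma 3 gives an action with $\int_Jg_j>2$. But $z_j\in[0,1]$ implies $\int_Jg_j\le1+\beta<2$, a contradiction. The swap regret is therefore at most $1-\ln\kappa/(36\kappa)$. ∎

## 9 Future Work

The constants in Theorem 3 are far apart, and we do not know whether $n^{1/4}(1-S_n)$ converges. Theorem 4 gives the column player many actions, so the worst case for self-play in $n\times n$ games may be smaller. Finally, Theorem 5 does not cover regularizers that couple different actions.

## 10 Conclusion

IGA and multiplicative weights are both marginal best responses, but they lie at different distances from correlated equilibrium. For IGA, that distance is an isoperimetric constant of the simplex. We have computed it exactly for internal regret, and found the rate at which swap regret approaches its largest possible value. Self-play does not improve these worst cases, and no separable geometry keeps swap regret bounded away from 1 as the number of actions grows.

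## Bibliography

Ahunbay, M. Ş. (2024). First-order (coarse) correlated equilibria in non-concave games. Preprint.

Ahunbay, M. Ş. and Bichler, M. (2025). Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. Preprint.

Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. In *Conference on Learning Theory*.

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1, 67–96.

Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research* 8, 1307–1324.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. (2026). Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games.

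Cheeger, J. (1970). A lower bound for the smallest eigenvalue of the Laplacian. In *Problems in Analysis*, Princeton University Press.

Foster, D. and Vohra, R. V. (1997). Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21, 40–55.

Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 79–103.

Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning* 53, 265–299.

Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 1127–1150.

Kawohl, B. and Lachand-Robert, T. (2006). Characterization of Cheeger sets for convex subsets of the plane. *Pacific Journal of Mathematics* 225, 103–118.

Kawohl, B. and Novaga, M. (2008). The $p$-Laplace eigenvalue problem as $p\to1$ and Cheeger sets in a Finsler metric. *Journal of Convex Analysis* 15, 623–634.

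McLennan, A. and Tourky, R. (2005). From imitation games to Kakutani. Manuscript.

Singh, S., Kearns, M., and Mansour, Y. (2000). Nash convergence of gradient dynamics in general-sum games. In *Uncertainty in Artificial Intelligence*.

Soleymani, A., Farina, G., and Jaillet, P. (2026). Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

Stoltz, G. and Lugosi, G. (2005). Internal regret in on-line portfolio selection. *Machine Learning* 59, 125–159.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.

Zinkevich, M., Riley, P., Bowling, M., and Blum, A. (n.d.). Marginal best response, Nash equilibria, and iterated gradient ascent. Manuscript, Carnegie Mellon University.
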